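# Joint-Range Closures Convexify QCQPs in a Number of Rounds Independent of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a nonconvex quadratically constrained quadratic program (QCQP) can be recovered from the joint ranges of pairs of quadratic functions. In analogy with the split closure of mixed-integer programming, we define the joint-range closure of a convex relaxation. For a QCQP with $m$ constraints, some aggregation of which is strictly convex, we prove that fewer than $3(m+1)^{5/2}$ rounds turn Shor's relaxation into the exact convex hull of the extended formulation. The bound is independent of the number of variables and of the data, and it needs no constraint qualification. The proof gives an S-lemma for any number $p$ of quadratics: a strict system is infeasible if and only if, after $O(p^{5/2})$ adaptively chosen linear forms are fixed, a Lagrange multiplier certifies infeasibility on every resulting slice. We also show that $m-3$ rounds can be necessary. Finally, the secant mixed-joint-range inequalities of Xu and Pokutta can need infinitely many rounds. Replacing their simplicial cones by three-dimensional second-order cones gives exactly the joint-range closure.

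**MSC (2020):** Primary 90C20; Secondary 90C22, 90C26, 90C57

## 1 Introduction

We consider quadratically constrained quadratic programs (QCQPs) of the form

$$
v^*\doteq\min_{x\in\mathbb R^n}\ g_0(x)\quad\text{s.t.}\quad g_k(x)\le 0,\quad k\in\{1,\dots,m\}. \tag{1}
$$

Each $g_k$ is a *quadratic*, meaning a polynomial of degree at most two. The feasible set is denoted by $S$, and $v^*=\infty$ if $S=\varnothing$.

The extended formulation has variables $z=(X,x)\in\mathbb S^n\times\mathbb R^n$, and the *lift* of a point $x$ is $(xx^\top,x)$. A quadratic $g(x)=x^\top\Theta x+\theta^\top x+\phi$ becomes the affine function $\hat g(z)\doteq\langle\Theta,X\rangle+\theta^\top x+\phi$. For $A\subseteq\mathbb R^n$, let $\mathcal M(A)$ be the convex hull of the lifts of the points of $A$. Cutting planes aim to close the gap between Shor's semidefinite programming (SDP) relaxation and the convex hull,

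$$
P_{\rm Shor}\doteq\{z: X\succeq xx^\top,\ \hat g_k(z)\le0\ \ \forall k\in\{1,\dots,m\}\},\qquad H\doteq\mathcal M(S).
$$

Statements about (1) use the following assumption, which one ball constraint guarantees.

**(A)** Some nonnegative combination of $g_1,\dots,g_m$ has a positive definite Hessian.

Under (A), the sets $S$, $H$ and $P_{\rm Shor}$ are compact.

For one constraint, the S-lemma makes cuts unnecessary [20]. For more constraints, exactness of SDP relaxations and of aggregations is known under additional structure [8, 9, 13, 23]. General procedures such as successive convex relaxation [17] and oracle-based cuts [7, 21] converge in the limit. Disjunctive sum-of-squares proofs [2] keep the degree fixed and increase the number of regions. For fixed $m$, methods from real algebraic geometry give polynomial-time algorithms [4, 6, 16], but they do not bound the rank of a family of cuts.

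The closest earlier result is the sequential convexification theorem of Saxena, Bonami and Lee [22]. They start from the SDP relaxation, impose $a^\top Xa\le(a^\top x)^2$ for one vector $a$, and convexify. Repeating this for $n$ orthogonal vectors gives $H$. To our knowledge, no bound independent of $n$ was known for this operation, even for $m=2$.

Recently, Xu and Pokutta [24] derived cuts from the joint range $F(\mathbb R^n)$ of a pair $F=(f_1,f_2)$ of quadratics. In their construction, the condition $\hat F(z)\in F(\mathbb R^n)$ plays the role that integrality plays for mixed-integer rounding (MIR) inequalities. This analogy raises the question of rank: how many rounds of reasoning about two quadratics at a time are needed to convexify $m$ of them?

Our contributions are as follows.

- First, we define the joint-range closure $\mathcal J$. We show that it is the closure of the operation of [22], and that it is generated by a conic version of the secant inequalities of [24] (Theorem 1).
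- Second, we prove an S-lemma for any number of quadratics (Theorem 3). The same argument reduces (1) exactly to a family of SDPs indexed by $O(m^{5/2})$ real parameters (Theorem 4).
- Third, we prove our main result (Theorem 5):
$$
\mathcal J^r(P_{\rm Shor})=H\quad\text{for some } r<3(m+1)^{5/2},\ \text{in every dimension } n.
$$
- Fourth, we show that $m-3$ rounds can be necessary (Theorem 6), and that no finite number of rounds suffices for the original secant inequalities (Theorem 7).

Several ideas come from earlier work. The use of faces in sequential convexification is due to Balas [3] and, for QCQPs, to [22]. The link between solvability of quadratic systems and the negative eigenspaces of their aggregations goes back to Agrachev [1]. Our slicing procedure is modeled on the argument that bounds decision-tree depth by a product of certificate sizes [10]. The main new step is Theorem 2, which turns $2p$ suitably related SDP solutions of $p$ quadratic inequalities into a true solution.

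Section 2 introduces the closure. Section 3 proves the S-lemma on slices. Section 4 bounds the rank from above and below, and Section 5 treats the secant inequalities.

## 2 The Split Prototype and the Joint-Range Closure

The split closure of a mixed-integer relaxation $P$ is the intersection of the sets $\operatorname{conv}\{x\in P:\pi^\top x\in\mathbb Z\}$, taken over integer vectors $\pi$ supported on the integer variables [12]. It coincides with the MIR closure [18]. We replace $\mathbb Z$ by a joint range.

Write $\mathcal M\doteq\mathcal M(\mathbb R^n)$. The *joint-range closure* of a compact convex set $P\subseteq\mathcal M$ is

$$
\mathcal J(P)\doteq\bigcap_{F=(f_1,f_2)}\operatorname{cl}\operatorname{conv}\{z\in P:\hat F(z)\in F(\mathbb R^n)\},
$$

where $f_1,f_2$ range over all quadratics. The set $\mathcal J(P)$ is a compact convex subset of $P$. It is monotone in $P$ and contains every lift that lies in $P$.

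For $z=(X,x)\in\mathcal M$, we call the affine subspace $B(z)\doteq x+\operatorname{range}(X-xx^\top)$ the *support* of $z$.

**Lemma 1 (Supports and faces).** *We have $\mathcal M=\{z:X\succeq xx^\top\}$. For every affine subspace $A$, the set $\mathcal M(A)$ equals $\{z\in\mathcal M:B(z)\subseteq A\}$ and is a face of $\mathcal M$.*

*Proof.* Let $z$ be a convex combination of the lifts of points $w_i$ with weights $\omega_i>0$. Then

$$
x=\sum_i\omega_iw_i,\qquad X-xx^\top=\sum_i\omega_i(w_i-x)(w_i-x)^\top\succeq0 .
$$

Hence $B(z)$ is the affine hull of the $w_i$, for every such representation. This gives both claims about $\mathcal M(A)$. Conversely, if $X-xx^\top=\sum_{i=1}^n d_id_i^\top$, then $z$ is the average of the lifts of the points $x\pm\sqrt n\,d_i$. ∎

For $a\ne0$, define the compact convex set

$$
P_a\doteq\operatorname{conv}\{z\in P:a^\top Xa=(a^\top x)^2\}
=\operatorname{conv}\bigcup_{t\in\mathbb R}\Bigl(P\cap\mathcal M(\{x:a^\top x=t\})\Bigr). \tag{2}
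$$

We call $\hat c\ge0$ a *conic secant inequality* for $P$ if there is $a\neq0$ such that

$$
Y_a(z)+\hat c(z)I_2\succeq0\quad\forall z\in P,\qquad\text{where } Y_a(z)\doteq\begin{pmatrix}1&a^\top x\\a^\top x&a^\top Xa\end{pmatrix}. \tag{3}
$$

We use one fact about joint ranges: if the Hessians of $f_1$ and $f_2$ are linearly independent, then $F(\mathbb R^n)$ is convex ([14, Thm. 4.16]; see also [24, Appendix A]).

**Theorem 1 (Closure characterization).** *For a compact convex set $P\subseteq\mathcal M$,*

$$
\mathcal J(P)=\bigcap_{a\ne0}P_a=\{z\in P: z\text{ satisfies all conic secant inequalities for }P\}.
$$

*Proof.* The pair $F=(a^\top x,(a^\top x)^2)$ contributes the set $P_a$, so $\mathcal J(P)\subseteq\bigcap_aP_a$.

Now take any pair $F$. If $F(\mathbb R^n)$ is convex, then $\hat F(\mathcal M)=F(\mathbb R^n)$, and $F$ contributes all of $P$. Otherwise, the Hessians are linearly dependent. After an invertible affine change of the image coordinates, $F=(f,a^\top x)$, and nonconvexity forces $a\ne0$. The image of each hyperplane $A_t=\{x:a^\top x=t\}$ is a connected subset of a line, so it is convex. Thus $\hat F(\mathcal M(A_t))=F(A_t)$, and the set contributed by $F$ contains $P_a$. This proves the first equality.

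If (3) holds, then $\hat c\ge0$ at every point of $P$ where $Y_a$ is singular, and hence on $P_a$. Conversely, let $z^*\in P\setminus P_a$. Choose $c$ with $\hat c(z^*)<0$ and $\hat c>0$ on $P_a$. The matrix $Y_a$ is positive semidefinite on $P$ and positive definite on the compact set $P\cap\{\hat c\le0\}$. Therefore $\varepsilon c$ satisfies (3) for small $\varepsilon>0$, and it cuts off $z^*$. ∎

**Remark 1 (Conic secant inequalities as lifted intersection cuts).** In the coordinates $y=(a^\top x,\,a^\top Xa,\,\hat c(z))$, condition (3) places the image of $P$ in a second-order cone with apex $(0,1,-1)$. The apex is interior to the cylinder over the parabolic bowl $\{y_2\ge y_1^2\}$. Every extreme ray that leaves this cylinder does so at $y_3=0$. Thus $y_3\ge0$ is an intersection cut, built from one parabolic pair and one mixed term as in [24].

## 3 An S-Lemma on Affine Slices

Fix quadratics $h_1,\dots,h_p$, and let $\Delta\subset\mathbb R^p$ be the standard simplex. For $\lambda\in\Delta$, put $h_\lambda\doteq\sum_i\lambda_ih_i$. With $\bar x\doteq(1,x)\in\mathbb R^{n+1}$, let $G_\lambda$ be the symmetric matrix such that $h_\lambda(x)=\bar x^\top G_\lambda\bar x$. We write $h_\lambda(w,x)\doteq\bar w^\top G_\lambda\bar x$, so that

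$$
h_\lambda(w,x)-h_\lambda(w,x')=\tfrac12\nabla h_\lambda(w)^\top(x-x'). \tag{4}
$$

### 3.1 Chains of SDP Solutions

A *chain of length $N$* for $h_1,\dots,h_p$ consists of affine subspaces $A_1\supseteq\dots\supseteq A_N$ and points $z^j=(X^j,x^j)\in\mathcal M(A_j)$ with the following properties.

- **(C1)** $\hat h_i(z^j)<0$ for all $i$ and $j$.
- **(C2)** For all $i$, all $j<N$ and all $w\in B(z^j)$, the linear form $x\mapsto\nabla h_i(w)^\top x$ is constant on $A_{j+1}$.

**Theorem 2 (Long chains give solutions).** *If $h_1,\dots,h_p$ have a chain of length $2p$, then some $x\in\mathbb R^n$ satisfies $h_i(x)<0$ for all $i$.*

*Proof.* We construct a continuous map $\zeta:\Delta\to\mathbb R^{n+1}$ with $\zeta(\lambda)^\top G_\lambda\zeta(\lambda)<0$, and then apply a fixed-point theorem. Write $B_j\doteq B(z^j)$, so that $x^j\in B_j\subseteq A_j$. By (C2) and (4),

$$
h_\lambda(w,\cdot)\ \text{ is constant on }A_{j+1}\qquad\text{for all } w\in B_j,\ j<2p,\ \lambda\in\Delta. \tag{5}
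$$

**Step 1: A vector that is negative whenever a weight is positive.** For odd $j<2p$, define

$$
\alpha_j(\lambda)\doteq\max\bigl\{0,\ \min\{-h_\lambda(x^j),\,-h_\lambda(x^j,x^{j+1})\}\bigr\},\qquad
\xi(\lambda)\doteq\sum_{j\text{ odd}}\alpha_j(\lambda)\,\bar x^j .
$$

These maps are continuous and piecewise linear. For $i<j$, (5) gives $h_\lambda(x^i,x^j)=h_\lambda(x^i,x^{i+1})$. With sums over odd indices, it follows that

$$
\xi^\top G_\lambda\xi=\sum_j\alpha_j^2\,h_\lambda(x^j)+2\sum_{i<j}\alpha_i\alpha_j\,h_\lambda(x^i,x^{i+1}).
$$

Every term is nonpositive. The total is negative as soon as some $\alpha_j(\lambda)>0$.

**Step 2: If all weights vanish, then $G_\lambda$ has at least $p$ negative eigenvalues.** Fix such a $\lambda$ and an odd $j$. We find $w\in B_j\cup B_{j+1}$ such that $d_j\doteq\bar w-\bar x^j$ satisfies $d_j^\top G_\lambda d_j<0$. Since $\alpha_j(\lambda)=0$, there are two cases.

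*Case (i): $h_\lambda(x^j)\ge0$.* Write $z^j$ as a convex combination of lifts of points $w_l\in B_j$ with weights $\omega_l$. By (C1),

$$
\sum_l\omega_l(\bar w_l-\bar x^j)^\top G_\lambda(\bar w_l-\bar x^j)=\hat h_\lambda(z^j)-h_\lambda(x^j)<0 ,
$$

so one of the $w_l$ works.

*Case (ii): $h_\lambda(x^j)<0\le h_\lambda(x^j,x^{j+1})$.* Since $\hat h_\lambda(z^{j+1})<0$, some $w\in B_{j+1}$ has $h_\lambda(w)<0$. By (5),

$$
d_j^\top G_\lambda d_j=h_\lambda(w)+h_\lambda(x^j)-2h_\lambda(x^j,x^{j+1})<0 .
$$

Now let $i<j$ be odd. The two points defining $d_i$ lie in $B_i\cup B_{i+1}$. The two points defining $d_j$ lie in $A_j\subseteq A_{i+2}$. Hence (5) gives $d_i^\top G_\lambda d_j=0$. The $p$ vectors $d_1,d_3,\dots,d_{2p-1}$ therefore span a $p$-dimensional subspace on which $G_\lambda$ is negative definite.

**Step 3: A negative vector for every multiplier.** Let $N_\lambda\doteq\frac12\bigl((G_\lambda^2)^{1/2}-G_\lambda\bigr)$ be the negative part of $G_\lambda$. It is continuous and semialgebraic in $\lambda$. Its range is the sum of the negative eigenspaces of $G_\lambda$, and $G_\lambda+N_\lambda\succeq0$.

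The set $\Delta_0\doteq\{\lambda\in\Delta:\operatorname{rank}N_\lambda<p\}$ is compact. On $\Delta_0$, Steps 1 and 2 give $\xi^\top G_\lambda\xi<0$, and hence $N_\lambda\xi(\lambda)\ne0$. By compactness, $N_\lambda(\xi(\lambda)+e)\ne0$ on $\Delta_0$ for all sufficiently small $e\in\mathbb R^{n+1}$.

Next consider the semialgebraic set

$$
\{(\lambda,e):\lambda\in\Delta\setminus\Delta_0,\ N_\lambda(\xi(\lambda)+e)=0\}.
$$

Its fiber over each $\lambda$ is an affine subspace of dimension at most $n+1-p$. The set thus has dimension at most $(p-1)+(n+1-p)=n$, and its projection to the $e$-coordinates has empty interior in $\mathbb R^{n+1}$ [11]. Choose a small $e$ outside this projection, and put

$$
\zeta(\lambda)\doteq N_\lambda(\xi(\lambda)+e).
$$

For every $\lambda\in\Delta$, this is a nonzero vector in the range of $N_\lambda$. Hence $\zeta(\lambda)^\top G_\lambda\zeta(\lambda)<0$.

**Step 4: A fixed point.** The correspondence

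$$
\lambda\mapsto\operatorname*{arg\,max}_{\mu\in\Delta}\ \zeta(\lambda)^\top G_\mu\zeta(\lambda)
$$

has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $\lambda^*$. For $\zeta^*\doteq\zeta(\lambda^*)$ and all $\mu\in\Delta$,

$$
\zeta^{*\top}G_\mu\zeta^*\le\zeta^{*\top}G_{\lambda^*}\zeta^*<0 .
$$

These strict inequalities survive a small perturbation of $\zeta^*$ that makes its first coordinate nonzero. Dividing by that coordinate gives a vector $\bar x$ with $h_i(x)<0$ for all $i$. ∎

### 3.2 Slicing Rules

A *slicing rule of depth $D$* starts from $A=\mathbb R^n$ and performs at most $D$ steps. In each step, it selects a vector $a\neq 0$, possibly depending on the earlier outcomes. The set $A$ is then replaced by a nonempty slice $A\cap\{x:a^\top x=t\}$, where the rule has no control over $t$. We say that the form $a^\top x$ has been *fixed*. The possible *final slices* partition $\mathbb R^n$.

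Let $\rho(p)$ be the largest integer $\rho$ with $\rho(\rho+1)\le2p+2$, and define

$$
D(p)\doteq p\,(2p-1)\,\rho(p)<3p^{5/2}.
$$

The inequality follows from $(2p-1)^2(2p+2)<9p^3$.

We use the Barvinok–Pataki bound [5, 19]: if $k$ linear equations have a positive semidefinite solution, then they have one whose rank $\rho$ satisfies $\rho(\rho+1)\le2k$.

**Lemma 2 (Cost of one link).** *Let $A$ be an affine subspace and $z\in\mathcal M(A)$. There is $z'\in\mathcal M(A)$ with $\hat h_i(z')=\hat h_i(z)$ for all $i$, such that the vectors $\nabla h_i(w)$, for $i\le p$ and $w\in B(z')$, span a space of dimension at most $p\rho(p)$.*

*Proof.* In affine coordinates on $A$, the set $\mathcal M(A)$ consists of the positive semidefinite matrices $\left(\begin{smallmatrix}1&x^\top\\x&X\end{smallmatrix}\right)$. The rank of such a matrix is one more than the dimension of its support. Prescribing the corner entry and the values $\hat h_i$ imposes $p+1$ equations. So we can choose $z'$ whose support is the affine hull of at most $\rho(p)$ points. The claim follows because each $\nabla h_i$ is affine. ∎

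**Theorem 3 (S-lemma on slices).** *For arbitrary quadratics $h_1,\dots,h_p$ on $\mathbb R^n$, the following are equivalent.*

1. *No $x\in\mathbb R^n$ satisfies $h_i(x)<0$ for all $i$.*
2. *There is a slicing rule of depth $D(p)$ such that every final slice $A$ has a multiplier $\lambda\in\Delta$ with $h_\lambda\ge0$ on $A$.*

*Proof.* The second statement implies the first because the final slices cover $\mathbb R^n$.

Assume the first statement, and let $A_1=\mathbb R^n$. At stage $j$, the rule stops if some $h_\lambda$ is nonnegative on $A_j$. Otherwise, the convex set $(\hat h_1,\dots,\hat h_p)(\mathcal M(A_j))$ meets the open negative orthant, since a separating hyperplane would give such a $\lambda$. Hence some $z^j\in\mathcal M(A_j)$ satisfies (C1). We choose it as in Lemma 2. Fixing at most $p\rho(p)$ forms then produces a slice $A_{j+1}$ that satisfies (C2).

By Theorem 2, there is no chain of length $2p$. The rule therefore stops after at most $2p-1$ slicing stages. ∎

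### 3.3 A Constructive Reduction of QCQPs

For an affine subspace $A$, let $v(A)\doteq\min\{\hat g_0(z):z\in P_{\rm Shor}\cap\mathcal M(A)\}$, with $\min\varnothing=\infty$. This is the Shor bound of (1) restricted to $A$. The next rule finds its linear forms from SDP solutions, without knowing $v^*$.

> **Algorithm 1: Slicing Rule for a QCQP**
>
> **Input:** Quadratics $g_0,\dots,g_m$ satisfying (A)
> **Output:** A final slice
>
> 1. Set $p\leftarrow m+1$ and $A_1\leftarrow\mathbb R^n$.
> 2. For $j=1,\dots,2p-1$:
>    - If $v(A_j)=\infty$, return $A_j$.
>    - Find a minimizer $z^j$ for $v(A_j)$, reduced by Lemma 2 with respect to $g_0,\dots,g_m$.
>    - Fix a basis of the span of the forms $\nabla g_k(w)^\top x$, for $0\le k\le m$ and $w\in B(z^j)$. Call the resulting slice $A_{j+1}$.
> 3. Return $A_{2p}$.

**Theorem 4 (Exactness after slicing).** *Under (A), Algorithm 1 is a slicing rule of depth $D(m+1)$, and $v^*=\min_Av(A)$, where $A$ ranges over its final slices.*

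*Proof.* The depth bound follows from Lemma 2. A final slice containing an optimal solution of (1) has $v(A)\le v^*$. It remains to prove $v(A)\ge v^*$ for every final slice.

Suppose that $v(A)<\gamma<v^*$. Then $A=A_{2p}$. Let $z^{2p}$ be a minimizer for $v(A)$. Since the slices are nested, $\hat g_0(z^j)<\gamma$ for all $j\le2p$. For every $\delta>0$, these slices and points form a chain for the $p$ quadratics

$$
g_0-\gamma,\quad g_1-\delta,\quad\dots,\quad g_m-\delta .
$$

Theorem 2 gives a point $x_\delta$ with $g_0(x_\delta)<\gamma$ and $g_k(x_\delta)<\delta$ for $k\ge1$. By (A), these points stay bounded as $\delta\downarrow0$. A limit point is feasible for (1) and has value at most $\gamma$, a contradiction. ∎

## 4 Rank of the Joint-Range Closure

### 4.1 The Dimension-Free Upper Bound

One round of the closure simulates one step of a slicing rule.

**Lemma 3 (Rounds simulate slicing).** *Let $P\subseteq\mathcal M$ be compact and convex, let $f$ be a quadratic, and fix a slicing rule of depth $D$. For every $z\in\mathcal J^D(P)$, there are a final slice $A$ and a point $z'\in P\cap\mathcal M(A)$ with $\hat f(z')\le\hat f(z)$.*

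*Proof.* After $s$ steps, we maintain a slice $A$ reached by the rule and a point $z_s\in\mathcal J^{D-s}(P)\cap\mathcal M(A)$ with $\hat f(z_s)\le\hat f(z)$. Initially $A=\mathbb R^n$ and $z_0=z$.

Suppose that the rule selects $a$ next. By Theorem 1 and (2), $z_s$ is a convex combination, with positive weights, of points of $\mathcal J^{D-s-1}(P)$ whose supports lie in hyperplanes $\{a^\top x=t\}$. All these points lie in the face $\mathcal M(A)$. Let $z_{s+1}$ be one with the least value of $\hat f$, and follow the outcome $t$ belonging to it. Lemma 1 gives $z_{s+1}\in\mathcal M(A\cap\{a^\top x=t\})$. When the rule stops, the current point is the required $z'$. ∎

**Theorem 5 (Dimension-free rank).** *Under (A),*

$$
\mathcal J^{D(m+1)}(P_{\rm Shor})=H,\qquad\text{where } D(m+1)<3(m+1)^{5/2}.
$$

*Proof.* The closure keeps all lifts, so the left side contains $H$. Let $z$ belong to the left side, and let $g_0$ be any quadratic. Apply Lemma 3 to Algorithm 1 with $f=g_0$. By Theorem 4,

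$$
\hat g_0(z)\ \ge\ v(A)\ \ge\ v^*=\min_{z'\in H}\hat g_0(z') .
$$

If $S=\varnothing$, then $v^*=\infty$, so no such $z$ exists. Otherwise, no affine function separates $z$ from the compact convex set $H$, so $z\in H$. ∎

For example, $D(3)=30$ rounds suffice for the intersection of two ellipsoids in any dimension. The theorem also applies to cuts derived from a few rows of a large problem.

**Corollary 1 (Multi-row inequalities).** *Let $P\subseteq\mathcal M$ be compact and convex, and let $\hat h_1\le0,\dots,\hat h_k\le0$ be valid for $P$. If a quadratic $f$ is nonnegative on $\{x:h_i(x)\le0\ \forall i\}$, then $\hat f\ge0$ is valid for $\mathcal J^{D(k+2)}(P)$.*

*Proof.* By compactness, $\operatorname{tr}X\le R$ is valid for $P$ for some $R$. Apply Theorem 5 to the $k+1$ constraints $h_1,\dots,h_k,\|x\|^2-R$, and use the monotonicity of $\mathcal J$. ∎

**Remark 2 (Comparison with mixed-integer programming).** Corollary 1 covers every inequality obtained from the joint range of $k$ base inequalities. The corresponding statement for split cuts is false, because a two-row intersection cut can have infinite split rank [12].

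### 4.2 A Linear Lower Bound

**Theorem 6 (Dependence on the number of constraints).** *For every $m\ge4$, there is a feasible QCQP with $m$ constraints that satisfies (A) and has $\mathcal J^{m-4}(P_{\rm Shor})\ne H$.*

*Proof.* Let $k=m-2$. The variables are $x=(W,u,v)$, where $W$ is a skew-symmetric $k\times k$ matrix and $u,v\in\mathbb R^k$. Put $e\doteq v-Wu$. The constraints are

$$
e_1\le0,\quad\dots,\quad e_k\le0,\quad-\textstyle\sum_ie_i\le0,\quad\|x\|^2\le1 .
$$

The first $k+1$ constraints are equivalent to $e=0$, both before and after linearization. The quadratic $f\doteq u^\top v$ vanishes on $S$, since $u^\top Wu=0$. It is not in the span of $e_1,\dots,e_k$.

At the origin, the gradients of the $e_i$ are linearly independent, and their common kernel is $\{v=0\}$. On this kernel, $\lambda^\top e$ restricts to the quadratic form $-\lambda^\top Wu$. For $\lambda\ne0$, the map $W\mapsto W^\top\lambda$ has image $\lambda^\perp$, so this form has rank $2(k-1)$.

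The instance is therefore $(k-2)$-curved at the origin in the sense of Appendix A. By Lemma 4, applied to constant sequences, $\hat f\ge0$ is not valid for $\mathcal J^{k-2}(P_{\rm Shor})$. It is valid for $H$. ∎

## 5 Secant Mixed-Joint-Range Inequalities

We now show that Theorem 5 fails for the inequalities of [24]. Their tangent inequalities and their inequalities for convex joint ranges are valid for $\mathcal M$. It thus suffices to consider the secant inequalities, with any number of mixed terms.

By the canonical reduction in [24, Appendix A], a pair with parabolic joint range takes the form $F=(\ell,\ell^2-s)$ in suitable affine coordinates of the plane. Here $\ell$ is a nonconstant affine function, and $s$ is a possibly empty sum of squares of affine functions. The bowl is $C\doteq\{y:y_2\ge y_1^2\}$.

A secant inequality for $P$ starts from inequalities $\hat\eta_j\ge0$ valid for $P$ and an identity

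$$
F=y'+\sum_{j=1}^k\eta_jr_j,\qquad y'\in\operatorname{int}C,\quad r_j\in\mathbb R^2 .
$$

Let $\psi_j\doteq1/\sup\{t\ge0:y'+tr_j\in C\}$, with $1/\infty=0$. The secant inequality is $\hat c\ge0$, where $c\doteq\sum_j\psi_j\eta_j-1$. Let $\mathcal J_{\rm sec}(P)$ be the set of points of $P$ that satisfy all such inequalities.

**Theorem 7 (Infinite secant rank).** *For the constraints $x_2=x_1^2$, $x_3=x_1x_2$ and $\|x\|^2\le3$ in $\mathbb R^3$, we have $\mathcal J^r_{\rm sec}(P_{\rm Shor})\ne H$ for every $r$.*

*Proof.* The feasible set is $S=\{(t,t^2,t^3):|t|\le1\}$. Let $\mathbb E$ denote the average over $t\in[-1,1]$, and let $z_0\in H$ be the average of the lifts. We find $\tau\in(0,1)$ such that every convex $P$ with $H\subseteq P\subseteq P_{\rm Shor}$ satisfies

$$
(1-\tau)z_0+\tau P\subseteq\mathcal J_{\rm sec}(P). \tag{6}
$$

Take a secant inequality for $P$. The function $\ell$ is nonconstant on $S$. After an affine change of the plane that preserves $C$, we may assume that $\mathbb E\ell=0$ and $\mathbb E\ell^2=1$. These normalized affine functions form a compact set.

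Put $M(y)\doteq\left(\begin{smallmatrix}1&y_1\\y_1&y_2\end{smallmatrix}\right)$ and $M'\doteq M(y')\succ0$. The definition of $\psi_j$ gives

$$
V_j\doteq\psi_jM'+M(r_j)-M(0)\succeq0 .
$$

With $\eta_0\doteq s$ and $V_0\doteq\operatorname{diag}(0,1)$, direct substitution yields

$$
\begin{pmatrix}1&\ell\\\ell&\ell^2\end{pmatrix}+cM'=\sum_{j=0}^k\eta_jV_j . \tag{7}
$$

Rescale $c$ and $M'$ by reciprocal positive factors so that $\operatorname{tr}M'=1$.

Let $u\doteq(\ell,-1)^\top$. There are constants $K,\kappa>0$, independent of the normalized $\ell$, with two properties.

- The linearization of $1+\ell^2=\|u\|^2$ is at most $K$ on $P_{\rm Shor}$.
- $\mathbb E[\eta\,u^\top Vu]\ge\kappa\,\mathbb E[\eta]\operatorname{tr}V$ for all $V\succeq0$ and all quadratics $\eta$ that are nonnegative on $S$.

Both follow from compactness. For the second, normalize $\mathbb E\eta=\operatorname{tr}V=1$. Then $\eta$ and $u^\top Vu$ are nonzero nonnegative polynomials of bounded degree on $[-1,1]$, so their product has positive mean.

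Taking traces in (7) and linearizing gives $\hat c\ge-K$ on $P$. Multiplying (7) by $u$ on both sides gives $c\,u^\top M'u=\sum_j\eta_j\,u^\top V_ju$. In particular, $c\ge0$ on $S$, so $H\subseteq\mathcal J_{\rm sec}(P)$. Averaging gives

$$
K\,\mathbb Ec\ \ge\ \sum_j\mathbb E[\eta_j\,u^\top V_ju]\ \ge\ \kappa\sum_j\mathbb E[\eta_j]\operatorname{tr}V_j=\kappa(2+\mathbb Ec)\ \ge\ 2\kappa .
$$

Thus $\hat c(z_0)\ge2\kappa/K$, and (6) holds with $\tau\doteq2\kappa/(2\kappa+K^2)$.

The point $z_1\doteq(\operatorname{diag}(0,1,0),0)$ lies in $P_{\rm Shor}$. By (6) and induction, $z_0+\tau^r(z_1-z_0)\in\mathcal J^r_{\rm sec}(P_{\rm Shor})$. The function $X_{13}-X_{22}$ vanishes on $H$ and equals $-\tau^r$ at this point. ∎

**Remark 3 (MIR versus split).** By Theorems 5 and 7, the equality of the MIR and split closures does not extend to $\mathcal J_{\rm sec}$ and $\mathcal J$. Theorem 1 restores it for conic secant inequalities. Condition (3) asks only that a $2\times2$ matrix be positive semidefinite on $P$, whereas (7) also requires a decomposition into valid scalar inequalities times constant positive semidefinite matrices.

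## 6 Conclusion and Future Work

Under (A), joint ranges of two quadratics recover the convex hull of every QCQP. The number of rounds is polynomial in the number of constraints and independent of the dimension. The reason is that Shor's relaxation cannot stay below the true optimum along a long chain of slices.

The worst-case rank lies between $m-3$ and $3(m+1)^{5/2}$, and its exact order is open. Our results concern the strength of the closure and do not provide an efficient separation routine. Algorithm 1 has a continuum of final slices, and its linear forms may be dense. It does suggest a concrete choice for the selection problem raised in [24]: build the parabolic pairs from the gradients of the objective and the constraints on the support of a low-rank SDP solution. Testing this choice in a solver is a natural next step.

## Appendix A: Implied Equations of Curved Systems

### A.1 Curved Instances

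An *instance* on $\mathbb R^n$ is a tuple $I=(e_1,\dots,e_k,b)$ of quadratics in which $b$ is strictly convex. Define

$$
Z(I)\doteq\{x:e(x)=0,\ b(x)<0\},\qquad E(I)\doteq\operatorname{span}\{e_1,\dots,e_k\},
$$

$$
P(I)\doteq\{z\in\mathcal M:\hat e(z)=0,\ \hat b(z)\le0\}.
$$

Let $T_x$ be the common kernel of the gradients $\nabla e_i(x)$. For an integer $r\ge0$, we call $I$ *$r$-curved* at $x\in Z(I)$ if these gradients are linearly independent and, for every $\lambda\ne0$, the Hessian form of $\lambda^\top e$ has rank greater than $2r$ on $T_x$. Near such a point, $Z(I)$ is a manifold with tangent space $T_x$, and the following facts hold.

**(F1)** *The instance is $r$-curved at all nearby points of $Z(I)$. If $I_\nu\to I$, each of these points is a limit of points of $Z(I_\nu)$.* The first claim follows from lower semicontinuity of rank and compactness of $\{\|\lambda\|=1\}$. The second follows from the implicit function theorem.

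**(F2)** *No hyperplane contains a neighborhood of $x$ in $Z(I)$.* The normal of such a hyperplane would be orthogonal to $T_x$, so it would equal $\nabla(\lambda^\top e)(x)$ for some $\lambda\ne0$. Expanding $\lambda^\top e$ at $x$ shows that its Hessian form would vanish at $y-x$ for all nearby $y\in Z(I)$. It would then vanish on $T_x$, which is impossible.

**(F3)** *If $r\ge1$ and a hyperplane $A$ meets $Z(I)$ transversally at $x$, then the restriction of $I$ to $A$ is $(r-1)$-curved at $x$.* Transversality keeps the gradients independent. Restricting a quadratic form to a hyperplane lowers its rank by at most two.

### A.2 No New Equation Appears in $r$ Rounds

The lemma is stated for sequences so that the induction can handle all directions $a$ at once.

**Lemma 4.** *Let $I_\nu\to I$ be instances, and let $f_\nu\to f$ be quadratics with $\hat f_\nu\ge0$ on $\mathcal J^r(P(I_\nu))$. Suppose that $I$ is $r$-curved at $x$ and that $f$ vanishes on a neighborhood of $x$ in $Z(I)$. Then $f\in E(I)$.*

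*Proof.* Choose a relatively open neighborhood $U$ of $x$ in $Z(I)$ on which $f=0$ and $I$ is $r$-curved. We use induction on $r$, for all dimensions simultaneously.

**Base case.** By (F2), $U$ contains $n+1$ affinely independent points. The average $z$ of their lifts lies in the interior of $\mathcal M$ and satisfies $\hat b(z)<0$, $\hat e(z)=0$ and $\hat f(z)=0$.

Let $L\doteq\{\hat e=0\}$. The linear parts of the $\hat e_i$ are independent, so every point of $L$ near $z$ is a limit of points of $P(I_\nu)$. Hence $\hat f\ge0$ near $z$ in $L$. Since $\hat f$ is affine and $\hat f(z)=0$, it vanishes on $L$. This gives $f\in E(I)$.

**Inductive step.** Let $r\ge1$, and suppose that $f\notin E(I)$. Put $Q_\nu\doteq\mathcal J^{r-1}(P(I_\nu))$. By Theorem 1, $\hat f_\nu\ge0$ on $\bigcap_{\|a\|=1}(Q_\nu)_a$. This intersection contains the lifts of $Z(I_\nu)$, so it is nonempty for large $\nu$.

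We use the generalized Farkas lemma [15]: an affine function that is nonnegative on a nonempty intersection of closed convex sets is a limit of finite sums of affine functions, each nonnegative on one of the sets. After changing $f_\nu$ by $o(1)$ and applying Carathéodory's theorem, we may therefore write

$$
f_\nu=f_{\nu,1}+\dots+f_{\nu,d}.
$$

Here $d$ is the dimension of the space of quadratics, and each $\hat f_{\nu,i}$ is nonnegative on some $(Q_\nu)_a$. In particular, $0\le f_{\nu,i}\le f_\nu$ on $Z(I_\nu)$.

Fix an inner product on the quadratics. For large $\nu$, the distance from $f_\nu$ to $E(I_\nu)$ is at least some $\sigma>0$. One summand thus has distance at least $\sigma/d$ from $E(I_\nu)$. Let $h_\nu$ be its component orthogonal to $E(I_\nu)$, scaled to norm one. For some unit vector $a_\nu$,

$$
\hat h_\nu\ge0\ \text{ on }(Q_\nu)_{a_\nu},\qquad 0\le h_\nu\le(d/\sigma)f_\nu\ \text{ on }Z(I_\nu).
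$$

Pass to a subsequence with $h_\nu\to h$ and $a_\nu\to a$. Then $h$ has norm one and is orthogonal to $E(I)$. By (F1), $h=0$ on $U$.

By (F2), the function $y\mapsto a^\top y$ has nonzero differential at some point of $U$. Hence $A_t\doteq\{y:a^\top y=t\}$ meets $U$ transversally at some point for every $t$ in an open interval. Fix such a $t$, and put $A_{\nu,t}\doteq\{y:a_\nu^\top y=t\}$. By (2) and monotonicity, $\hat h_\nu$ is nonnegative on

$$
Q_\nu\cap\mathcal M(A_{\nu,t})\ \supseteq\ \mathcal J^{r-1}\bigl(P(I_\nu)\cap\mathcal M(A_{\nu,t})\bigr).
$$

Choose affine parametrizations of $A_{\nu,t}$ that converge to one of $A_t$. By Theorem 1, the set on the right is, in these coordinates, the $(r-1)$-st closure for the restriction of $I_\nu$. By (F3) and the induction hypothesis, $h=\lambda(t)^\top e$ on $A_t$ for some $\lambda(t)\in\mathbb R^k$.

For any two values $t,t'$, the Hessian form of $(\lambda(t)-\lambda(t'))^\top e$ vanishes on $a^\perp$. By (F3), this forces $\lambda(t)=\lambda(t')$. Thus $h$ agrees with one element of $E(I)$ on an open subset of $\mathbb R^n$, so $h\in E(I)$. This contradicts the fact that $h$ is a unit vector orthogonal to $E(I)$. ∎
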